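# Edge-Disjoint Paths in Planar Graphs with Congestion 2: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum edge-disjoint paths* problem (MEDP), one must connect as many of the given pairs $s_1t_1,\ldots,s_kt_k$ as possible by paths that share no edge. Chekuri, Khanna and Shepherd proved that in undirected planar graphs, if two paths may share an edge, the multicommodity flow relaxation can be rounded in polynomial time with a loss of $O(\log^2 n\log\log n)$. Séguin-Charbonneau and Shepherd later reduced the loss to a constant. We give a short proof of the constant bound, and hence of both theorems. Once the relaxation is solved, the proof needs only single-commodity flows and planar duality.

The main idea is to apply one elementary cutting procedure three times. A constant fraction of the flow survives. Each resulting piece can be drawn inside a triangle, with its flow paths extended to touch all three sides. In such a piece, one breadth-first search in the dual and one integral flow computation produce the routing.

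## 1 Introduction

An instance of the *maximum edge-disjoint paths* problem (MEDP) consists of an undirected graph $G=(V,E)$ on $n$ nodes, possibly with parallel edges, and a collection $\mathcal T=\{s_1t_1,\ldots,s_kt_k\}$ of node pairs. The nodes $s_i,t_i$ are the *terminals*. A set of pairs is *routed with congestion $c$* if each is joined by a path and no edge lies on more than $c$ of these paths. MEDP asks for a largest set that can be routed with congestion 1. We write OPT for the value of the multicommodity flow relaxation, which is an upper bound on the integral optimum.

The relaxation has integrality gap $\Omega(\sqrt n)$ in planar graphs [10]. Chekuri, Khanna and Shepherd [2] showed that congestion 2 changes the picture: in a planar graph, $\Omega(\mathrm{OPT}/(\log^2 n\log\log n))$ pairs can then be routed in polynomial time. After further work [3, 4], Séguin-Charbonneau and Shepherd [19] improved this to $\Omega(\mathrm{OPT})$. Our contribution is a short, self-contained proof of these results, in the following form.

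**Theorem 1.1** *There is a deterministic polynomial time algorithm that, for any MEDP instance on an undirected planar graph, routes at least $\mathrm{OPT}/6480$ pairs with congestion 2.*

**Corollary 1.2** *For undirected planar graphs with unit demands and integer edge capacities $u_e\ge 2$, there is a constant factor approximation algorithm for routing the largest number of pairs within the capacities.*

We work with a mild generalization of a fractional routing. A *connector* for the pair $s_it_i$ is a connected subgraph containing $s_i$ and $t_i$. A *system* is a finite list of connectors, each assigned to one pair and given a positive rational weight, such that each pair has total weight at most 1. The *weight* of the system is the sum of all the weights. Its *congestion* is the largest total weight of the connectors containing any one edge.

Let $D$ be a connected graph, and let $A_1,A_2,A_3\subseteq V(D)$ be sets that may overlap or be empty. Form $D^+$ by adding a triangle on new nodes $\rho_1,\rho_2,\rho_3$ and joining each $\rho_j$ to every node of $A_j$. We call these joining edges *spokes*. If $D^+$ is planar, then $(A_1,A_2,A_3)$ is a *frame* of $D$, and the sets $A_j$ are its *sides*. The next theorem takes the place of the theorem on well-linked sets in [2].

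**Theorem 1.3** *Suppose we are given a connected graph $D$, a frame of $D$, and a system in $D$ of weight $W$ and congestion at most $c$, where $c\ge1$. If every connector meets all three sides, then at least $W/(30c)$ pairs can be routed in $D$ with congestion 2, in polynomial time.*

### 1.1 Overview of the Algorithm

The flow paths of an optimal fractional solution form a system of weight OPT and congestion 1. We trade constant factors in both quantities for contact with the sides of a frame.

**The Algorithm**

1. For $j=1,2,3$, cut each current piece into smaller pieces and give each of them a side $A_j$. Discard the connectors that are cut, and extend the others to $A_j$. Each round keeps at least half the weight and triples the bound on congestion.

2. In each final piece, find edge-disjoint paths from $A_1$ to $A_2$, lying one behind another as seen from $A_3$. We call them *bars*.

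3. Use an integral flow to select pairs and to give each selected terminal a path that meets a whole block of bars. Connect each selected pair through a bar of its own.

Each round of Step 1 cuts more sparsely than the previous one. This is why contacts with the earlier sides largely survive. Since there are only three rounds, no logarithmic factor arises.

### 1.2 Related Work

Two approaches to Theorem 1.1 or its polylogarithmic version have been taken. The first is that of [2]. It uses Räcke's decomposition [16] to obtain well-linked instances, reduces the degrees, and finds a grid minor. It then deletes edges until the terminals can reach a grid. In [3], recursive sparse cuts replace Räcke's decomposition and give an $O(\log n)$ ratio, but the grid argument is retained. Kleinberg [14] built on this approach to handle even-degree planar graphs without congestion.

The second approach is the closest to ours. In [4], the graph is decomposed into instances whose terminals can be moved to one face. These are rounded with the help of the Okamura–Seymour theorem [15], giving a constant ratio with congestion 4. Séguin-Charbonneau and Shepherd [19] refine this approach, introducing rooted clustering, and reach congestion 2. The proof below needs no well-linked sets, flow-cut gap theorems, grid minors, degree reduction or clustering, and it does not use the Okamura–Seymour theorem.

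For general graphs, Chuzhoy and Li [7] obtain congestion 2 with a polylogarithmic ratio of much higher degree. Constant ratios with constant congestion are known for bounded-order clique-sums of bounded genus graphs [6]. Planar flows whose paths do not cross can be rounded with constant loss and no congestion [5].

Several of our ingredients come from earlier work.

- Lemma 3.1 is a version of the decomposition step of [4]: either the terminals can reach the boundary of a region, or a smaller sparse region can be cut off. A similar dichotomy appears in [6].
- Cutting a bounded number of times is reminiscent of Klein, Plotkin and Rao [13], who cut along distance layers. Surrounding a piece by mutually adjacent connected sets is familiar from cops-and-robber decompositions [1].
- The bars are the uppermost paths of Ford and Fulkerson [9], obtained from dual distances as in Hassin [11].
- Sending terminals to a structure in which they can be paired up is the strategy of [17, 2].
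- Lemma 5.1 uses the standard flow formulation of the intersection of two gammoids. It also subtracts one flow from another, as is done in the theory of two-commodity flows [12].

To our knowledge, the new points are the iteration of the cutting step on growing connectors, and the way Lemmas 5.1 and 5.2 fit the bars and the terminal paths into two copies of the graph.

**Organization:** Section 2 lists the standard tools. Section 3 carries out Step 1 and Section 4 carries out Step 2. Section 5 contains Step 3 and completes the proofs.

## 2 Preliminaries

For a node set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. A node set is *connected* if it induces a connected subgraph. A path may consist of a single node. A path $B$ *separates* $X$ from $Y$ if every path from $X$ to $Y$ contains a node of $B$.

### 2.1 The Relaxation

Let $\mathcal P_i$ be the set of $s_i$–$t_i$ paths. The relaxation has a variable $x_i(P)\geq 0$ for each $i$ and each $P\in\mathcal P_i$:

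$$\max\ \sum_i\sum_{P\in\mathcal P_i}x_i(P)\qquad\text{s.t.}\qquad \sum_{P\in\mathcal P_i}x_i(P)\le1\ \ \forall i,\qquad \sum_i\sum_{P\in\mathcal P_i:\,e\in P}x_i(P)\le1\ \ \forall e\in E.$$

Solving the equivalent edge formulation and decomposing into paths gives, in polynomial time, a system of weight OPT and congestion at most 1.

### 2.2 Flows and Planar Duality

We use the max-flow min-cut theorem, the decomposition of flows into paths and cycles, and the integrality of maximum flows and optimal circulations under integer capacities. All come with polynomial time algorithms [18]. One form of the max-flow min-cut theorem is the following.

**Fact 2.1** *Given a graph with node weights $w\ge0$, a node set $Z$ and a number $K>0$, we can find either a flow of congestion at most $K$ in which every node $v$ sends $w(v)$ units to $Z$, or a set $S$ disjoint from $Z$ with $w(S)>K|\delta(S)|$.*

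A *bond* of a connected graph is a cut whose two shores are both connected. We identify the edges of a plane graph with those of its dual. The next fact is standard; see [8, Section 4.6].

**Fact 2.2** *Let $H$ be a connected plane multigraph with dual $H^*$. The cycles of either graph are exactly the bonds of the other. The shores of a bond of $H^*$ are the sets of faces on the two sides of the corresponding cycle of $H$.*

## 3 Finding the Three Sides

The cutting procedure works in any connected graph.

**Lemma 3.1** *Let $D$ be a connected graph with a root node $a$ and node weights $w\ge0$, and let $K>0$. In polynomial time we can partition $V(D)$ into parts $T$, each with a subset $Z_T\subseteq T$, such that:*

*(i) at most $w(V(D))/K$ edges join different parts;*

*(ii) $D[T]$ has a flow of congestion at most $K$ in which every $v\in T$ sends $w(v)$ units to $Z_T$;*

*(iii) either $Z_T=\{a\}$, or there is a connected set $Y\ni a$, disjoint from $T$, in which every node of $Z_T$ has a neighbor.*

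**Proof.** We remove the parts one at a time. The set $U$ of remaining nodes will be connected and contain $a$ until it becomes empty. All cuts below are taken in $D[U]$.

Call a nonempty set $T\subseteq U$ a *candidate* if $w(T)\ge K|\delta(T)|$, and $U-T$ is either empty or a connected set containing $a$. If $T=U$, put $Z_T=\{a\}$. Otherwise let $Z_T$ consist of the nodes of $T$ with a neighbor in $U-T$. In both cases (iii) holds, $Z_T$ is nonempty, and $(U-T)\cup Z_T$ is a connected set containing $a$.

Start with the candidate $T=U$, and apply Fact 2.1 to $D[T]$ and $Z_T$. If (ii) fails, we obtain $S\subseteq T-Z_T$ with $w(S)>K|\delta(S)|$. Here the cut is the same in $D[T]$ as in $D[U]$, because $S$ has no neighbor in $U-T$. Let $Y'$ be the node set of the component of $D[U]-S$ containing $a$, and put $T'=U-Y'$. Since $Y'\supseteq (U-T)\cup Z_T$, we have

$$S\subseteq T'\subseteq T-Z_T\qquad\text{and}\qquad\delta(T')\subseteq\delta(S).$$

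Thus $T'$ is a strictly smaller candidate, and we repeat with $T'$.

Within $|U|$ steps we reach a candidate $T$ satisfying (ii). We make it a part and remove it from $U$. This cuts at most $w(T)/K$ edges, and summing over the parts gives (i). □

One round of Step 1 applies the lemma with a suitable root.

**Lemma 3.2** *Let $D$ be a connected graph with a frame $(A_1,A_2,A_3)$ in which $A_j=\emptyset$, and with a system of weight $W$ and congestion at most $c$, where $c\geq 1$. In polynomial time we can find node-disjoint connected subgraphs $D'$ of $D$, each with a frame $(A_1',A_2',A_3')$ and a system, such that:*

*(i) the new systems have total weight at least $W/2$ and congestion at most $3c$;*

*(ii) $A'_h=A_h\cap V(D')$ for $h\ne j$;*

*(iii) every connector in $D'$ contains an old connector and meets $A'_j$.*

**Proof.** Draw $D^+$ in the plane. As $D$ is connected, we may assume that $D$ and all spokes lie inside the triangle. The inner face at $\rho_j$ has some node $a$ of $D$ on its boundary, since otherwise it would be the whole interior of the triangle. Hence $D^++\rho_ja$ is planar.

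Let $w(v)$ be the total weight of the connectors of pairs with $s_i=v$, so that $w(V(D))=W$. Apply Lemma 3.1 with root $a$ and $K=2c$. Discard every connector that contains an edge between different parts. The weight lost is at most $c\cdot W/(2c)=W/2$.

Each surviving connector lies within one part $T$. Decompose the flow of Lemma 3.1(ii) into paths $P$ with values $y_P$, using one-node paths for the nodes of $Z_T$. Consider a surviving connector $Q$ of weight $y$ for the pair $s_it_i$. Replace it by the connectors $Q\cup P$, one for each flow path $P$ starting at $s_i$, with weights $y\,y_P/w(s_i)$. This preserves the weight of each pair, and each $P$ is used with total weight at most $y_P$. So the congestion is at most $c+K=3c$, and every connector in $T$ now meets $Z_T$.

It remains to supply frames. For a part $T$, start from $D^++\rho_ja$. Unless $Z_T=\{a\}$, contract the set $Y$ of Lemma 3.1(iii) into $\rho_j$. The resulting graph is planar, it still contains the triangle, and $\rho_j$ is adjacent to every node of $Z_T$. Therefore each component $D'$ of $D[T]$ has the frame given by $A'_j=Z_T\cap V(D')$ and $A'_h=A_h\cap V(D')$ for $h\neq j$. We output these components, each with the connectors that it contains. □

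## 4 Finding the Bars

**Lemma 4.1** *Under the hypotheses of Theorem 1.3, let $m$ be a positive integer with $cm<W$. In polynomial time we can find edge-disjoint paths $B_1,\ldots,B_m$ in $D$ and node sets $R_1\supseteq\cdots\supseteq R_m$ such that:*

*(i) $B_h$ separates $R_h$ from $A_3\cup(V(D)-R_h)$ in $D$, for every $h$;*

*(ii) the connectors that miss $R_m$ have total weight at most $cm$.*

**Proof.** Draw $D^+$ with the triangle bounding the outer face. Replace each spoke by $m+1$ parallel copies, and then delete $\rho_3$. Call the resulting plane graph $H$. Since $A_1$ and $A_2$ are nonempty, $H$ is connected and the edge $e_0=\rho_1\rho_2$ lies on a cycle.

Let $f$ be the face of $H$ in which $\rho_3$ was drawn. It is incident with $e_0$ and with every node of $A_3$. Let $g\ne f$ be the other face at $e_0$. The graph $H^*-e_0$ is connected, because $e_0$ is not a loop of $H$. For a face $x$, let $d(x)$ be its distance from $f$ in $H^*-e_0$. Let $\gamma$ be a shortest $f$–$g$ path in that graph.

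Let $E_0$ consist of the first $m$ edges of $\gamma$, or all of them if there are fewer. The connectors containing an edge of $E_0$ have total weight at most $cm<W$. Let $Q$ be any other connector. It meets $A_1$ and $A_2$, and every spoke has a copy outside $E_0$. So there is a $\rho_1$–$\rho_2$ path that avoids $E_0$ and consists of two spokes and a path in $Q$. By Fact 2.2, $\gamma+e_0$ is a bond of $H$ with $\rho_1$ and $\rho_2$ on opposite shores. The path therefore uses an edge of $\gamma$ beyond the first $m$, and this edge has an end in $Q$. We conclude:

$(*)$ $d(g)>m$, and each such $Q$ has a node incident with a face $x$ on $\gamma$ with $d(x)\ge m$.

For $1\le h\le m$, consider the subgraph of $H^*-e_0$ induced by the faces with $d\ge h$. Let $U_h$ be the set of faces in its component containing $g$. Let $R_h$ be the set of nodes of $D$ incident with a face in $U_h$. These sets decrease as $h$ grows. The face $x$ in $(*)$ is joined to $g$ by the rest of $\gamma$, along which $d$ increases. Hence $x\in U_m$, which proves (ii).

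A shortest path to $f$ from a face outside $U_h$ never enters $U_h$, since $d$ decreases along it. So both $U_h$ and its complement are connected, and the edges of $H^*$ leaving $U_h$ form a bond. This bond contains $e_0$. By Fact 2.2 it is a cycle $C_h$ of $H$ with exactly the faces of $U_h$ on one side. Deleting $\rho_1$ and $\rho_2$ from $C_h$ leaves a path $B_h$ in $D$.

Each edge of $C_h-e_0$ lies between a face with $d=h-1$ and a face with $d=h$. The paths $B_h$ are thus edge-disjoint. Finally, every node of $R_h$ is incident with a face in $U_h$, and every node of $A_3\cup(V(D)-R_h)$ is incident with a face outside $U_h$. By the Jordan curve theorem, a path in $D$ between these two sets meets $C_h$, and so it meets $B_h$. This proves (i). □

## 5 Proofs of Theorems 1.1 and 1.3

**Proof of Theorem 1.1.** Start with the system of Section 2.1, and give each component of $G$ the frame $(\emptyset,\emptyset,\emptyset)$. For $j=1,2,3$ in turn, apply Lemma 3.2 to every current piece. There are only three rounds, so the total time is polynomial.

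We obtain node-disjoint framed pieces whose systems have total weight at least $\mathrm{OPT}/8$ and congestion at most $27$. Every connector meets all three sides of its piece. Different pieces share no edge and no pair. Applying Theorem 1.3 in each piece therefore routes at least $\mathrm{OPT}/(8\cdot30\cdot27)=\mathrm{OPT}/6480$ pairs with congestion 2. □

For Corollary 1.2, replace each edge $e$ by $\min\{\lfloor u_e/2\rfloor,k\}$ parallel edges and apply Theorem 1.1. The routing respects the original capacities. The value of the relaxation drops by a factor of at most 3, since $\lfloor u_e/2\rfloor\ge u_e/3$ and no edge carries more than $k$ units of flow.

Theorem 1.3 needs two routing lemmas, and neither uses planarity. They share the following setting:

> $D$ is a graph with $r\ge1$ edge-disjoint paths, called bars, and with a system of weight at least $4rc$ and congestion at most $c$, where $c\ge1$. Only pairs that have a connector in the system are considered.

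The first lemma handles pairs whose two terminals are on the same side of the bars.

**Lemma 5.1** *In this setting, suppose that every connector meets a given set $Z$, and that every bar separates $Z$ from the set of terminals. Then $r$ pairs can be routed with congestion 2 in polynomial time.*

**Proof.** Form a digraph $\vec D$ by orienting each bar from one end to the other and replacing every other edge by two opposite arcs. Take two disjoint copies of $\vec D$, and write $v'$ and $v''$ for the copies of a node $v$. For each pair, add a *pair arc* from $t_i'$ to $s_i''$. We claim that this network has $r$ arc-disjoint paths from $Z'$ to $Z''$.

Let $X$ be a node set containing $Z'$ and disjoint from $Z''$. Let $p$ be the number of pair arcs leaving $X$. Let $q$ be the number of edges, in the two undirected copies of $D$, with exactly one end in $X$. A connector for $s_it_i$ provides a path from $Z'$ to $t_i'$ in the first undirected copy, and a path from $s_i''$ to $Z''$ in the second. So either its pair arc leaves $X$, or one of its two copies contains one of the $q$ edges. Summing weights gives $4rc\le p+cq$, and hence $p+q\ge4r$.

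Each of the $q$ edges that is not on a bar supplies one arc leaving $X$. Each of the $2r$ bar copies leaves and enters $X$ alternately, so if it crosses the cut $b$ times, it leaves at least $(b-1)/2$ times. The number of arcs leaving $X$ is therefore at least

$$p+\frac{q-2r}{2}\ \ge\ r.$$

The claim follows from the max-flow min-cut theorem.

Each of the $r$ paths uses exactly one pair arc. Let $I$ be the set of the $r$ pairs so selected. The portions in the first copy form a $0/1$ flow $F'$ in $\vec D$ from $Z$ to the nodes $t_i$, $i\in I$. The portions in the second copy form a $0/1$ flow $F''$ in $\vec D$ from the nodes $s_i$, $i\in I$, to $Z$.

Regard both as signed flows on the edges of $D$, and put $F=F''-F'$. The net outflow of $F$ at a node outside $Z$ is the number of selected terminals there, counted with multiplicity. We have $|F|\le2$ on every edge. On a bar edge, both $F'$ and $F''$ are $0$ or $1$ in the direction of the bar, so $|F|\le1$.

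Decomposing $F$ gives each selected terminal a path to $Z$, where a terminal in $Z$ receives a one-node path. These paths and the bars together use each edge at most twice, and every path meets every bar. Assign distinct bars to the pairs in $I$. For each such pair, the union of its two paths and its bar is connected, and we route the pair inside that union. □

The second lemma handles pairs whose terminals are on opposite sides.

**Lemma 5.2** *In the same setting, suppose that every bar separates the set of all $s_i$ from the set of all $t_i$. Then $r$ pairs can be routed with congestion 2 in polynomial time.*

**Proof.** Replace each edge of $D$ by two opposite arcs, and add a *return arc* from $t_i$ to $s_i$ for each pair. Give all arcs capacity 1. For each connector of weight $y$, send $y/c$ units from $s_i$ to $t_i$ along a path in the connector, and back along the return arc. This is a feasible circulation with at least $4r$ units on return arcs. Hence we can find an integral circulation that uses the return arcs of a set $I$ of at least $4r$ pairs.

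Cancel flow on the two opposite arcs of any edge, decompose the circulation into cycles, and delete the return arcs. We obtain a permutation $\pi$ of $I$ and edge-disjoint paths $P_i$, $i\in I$, where $P_i$ runs from $s_i$ to $t_{\pi(i)}$. Each of these paths meets every bar.

Select all fixed points of $\pi$. From each cycle of $\pi$ of length $\ell\ge2$, select $\lfloor\ell/2\rfloor\ge\ell/3$ elements, no two of them consecutive. At least $|I|/3\ge r$ pairs are selected. Keep $r$ of them and assign them distinct bars.

Route pair $i$ inside the union of its bar, $P_i$ and $P_{\pi^{-1}(i)}$. This union is connected and contains $s_i$ and $t_i$. No path $P_j$ and no bar serves two pairs. Since the $P_j$ are edge-disjoint and so are the bars, the congestion is at most 2. □

**Proof of Theorem 1.3.** We may assume $W>0$. Let $r=\lfloor W/(15c)\rfloor$. It suffices to route $\max\{1,r\}$ pairs, as this number is at least $W/(30c)$. If $r=0$, route one pair inside one of its connectors.

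Otherwise apply Lemma 4.1 with $m=3r$, and discard the connectors that miss $R_{3r}$. The remaining weight is at least $15rc-3rc=12rc$. As $R_{2r}\subseteq R_r$, every pair is of at least one of the three types below. So for some type, the remaining connectors of the pairs of that type have weight at least $4rc$. Keep only these connectors. In each case, the separation we need comes from Lemma 4.1(i) and the nesting of the sets $R_h$.

1. *Both terminals are in $R_r$.* The bars $B_1,\ldots,B_r$ separate $R_r$ from $A_3$. Apply Lemma 5.1 with $Z=A_3$.

2. *Neither terminal is in $R_{2r}$.* The bars $B_{2r+1},\ldots,B_{3r}$ separate $R_{3r}$ from $V(D)-R_{2r}$. Apply Lemma 5.1 with $Z=R_{3r}$.

3. *One terminal is in $R_{2r}$ and the other is outside $R_r$.* Name them $s_i$ and $t_i$, respectively. The bars $B_{r+1},\ldots,B_{2r}$ separate $R_{2r}$ from $V(D)-R_r$. Apply Lemma 5.2.

In every case, $r$ pairs are routed with congestion 2. □

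## 6 Concluding Remarks

We have not tried to optimize the constant. The argument bypasses the results of [2] on well-linked sets and does not reprove them. It also treats only the cardinality objective: Lemma 3.2 controls how much flow is discarded, but not which pairs lose it.

Planarity enters in two places, the construction of frames in Lemma 3.2 and the construction of bars in Lemma 4.1. Chekuri, Naves and Shepherd [6] conjectured a constant integrality gap with congestion 2 in every proper minor-closed family. It would be interesting to know whether more rounds of Lemma 3.1, together with a substitute for the bars, can be used in that setting.

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *Proc. of STOC*, 2014.

[2] C. Chekuri, S. Khanna, and F. B. Shepherd. Edge-disjoint paths in planar graphs. *Proc. of FOCS*, 2004.

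[3] C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. *Proc. of STOC*, 2005.

[4] C. Chekuri, S. Khanna, and F. B. Shepherd. Edge-disjoint paths in planar graphs with constant congestion. *SIAM J. on Computing*, 39(1):281–301, 2009. Preliminary version in *Proc. of STOC*, 2006.

[5] C. Chekuri, G. Naves, J. Poremba, and F. B. Shepherd. Uncrossed multiflows and applications to disjoint paths. *Proc. of APPROX/RANDOM*, 2026. arXiv:2511.00254.

[6] C. Chekuri, G. Naves, and F. B. Shepherd. Maximum edge-disjoint paths in $k$-sums of graphs. *Proc. of ICALP*, 2013. arXiv:1303.4897.

[7] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Proc. of FOCS*, 2012. arXiv:1208.1272.

[8] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[9] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian J. of Mathematics*, 8:399–404, 1956.

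[10] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[11] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13(3):107, 1981.

[12] T. C. Hu. Multi-commodity network flows. *Operations Research*, 11(3):344–360, 1963.

[13] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *Proc. of STOC*, 1993.

[14] J. Kleinberg. An approximation algorithm for the disjoint paths problem in even-degree planar graphs. *Proc. of FOCS*, 2005.

[15] H. Okamura and P. D. Seymour. Multicommodity flows in planar graphs. *J. of Combinatorial Theory, Series B*, 31:75–81, 1981.

[16] H. Räcke. Minimizing congestion in general networks. *Proc. of FOCS*, 2002.

[17] N. Robertson and P. D. Seymour. An outline of a disjoint paths algorithm. In *Paths, Flows and VLSI-Layout*. Springer, 1990.

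[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] L. Séguin-Charbonneau and F. B. Shepherd. Maximum edge-disjoint paths in planar graphs with congestion 2. *Mathematical Programming*, 188:295–317, 2021. Preliminary version in *Proc. of FOCS*, 2011.
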